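\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,bbm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Limits of Discretized Safe Approximations in DRO]{Sharp Rates and Doubly Exponential Lower Bounds for Discretized Safe Approximations of Distributionally Robust Constraints with Confidence Boxes}
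\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dienstbier, Liers and Rolfes approximate distributionally robust constraints on simple functions of $m$ variables by sampling the dual constraint on a grid of width $\delta$ and adding a Lipschitz safety term. They require the confidence sets to be centered at the nominal mean, and they leave convergence open. We determine the cost of dropping this requirement for Delage--Ye ambiguity sets with confidence boxes. Suppose that the ambiguity set is nonempty, the indicator functions are suitably semicontinuous, and the grid resolves the boxes. Then a variant whose safety term scales with the dual variables has error $O(\delta^\kappa)$ with $\kappa=2^{-(m+1)}$, for any number of boxes. For $m\ge2$, no safe method that sees the boxes only through the grid has a better exponent, even if just one confidence box is not centered. The optimal exponent is $2^{-m}$ if $m=1$ or the mean constraint can be satisfied strictly, and it is $1$ under strict feasibility.

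Even strict feasibility does not make the grid affordable. For $m=3n+2$, $n\geq 3$, we construct instances with $O(m)$ boxes, numbers of $O(\log m)$ bits and a feasible positive density in which a worst-case probability is less than $2^{-2^n}$. No such method can certify a bound below $1/(16m)$ unless $\delta<2^{-2^n}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper asks how fine a grid must be in order to certify a distributionally robust optimization (DRO) constraint
\begin{equation}\label{eq:dro}
 b\le V\coloneqq\inf_{\PP\in\Pcal}\E_\PP\,v(t),\qquad v(t)=\sum_{i=1}^k x_i\one_{X_i}(t).
\end{equation}
The random vector $t$ takes values in a compact box $T\subseteq\R^m$, and the $X_i$ are boxes. The ambiguity set $\Pcal$ confines the mean of $t$ to an ellipsoid around a nominal mean $\mu$, bounds the second moment matrix, and bounds the probabilities of finitely many confidence sets.

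Dienstbier, Liers and Rolfes \cite{DLR} dualize \eqref{eq:dro} and impose the semiinfinite dual constraint on a grid of width $\delta$, with a safety term $L\delta\sqrt m$. Here $L$ is a Lipschitz constant of the dual polynomial. They obtain it in \cite[Lemma 1]{DLR} by assuming that the confidence sets are \emph{centered}: lower probability bounds are placed only on sets that contain $\mu$, and upper bounds only on sets that do not. This excludes statements such as ``the tail carries at least ten percent of the mass''. They point out that their univariate approach needs no such assumption, and they name convergence as $\delta\to0$ as an open question.

We determine how far the approach extends beyond centered sets when the confidence sets are boxes. We assume that $\Pcal\neq\emptyset$, that the indicator functions satisfy the semicontinuity convention \eqref{eq:sc} below, and that the grid resolves the boxes. A \emph{sampling method} is any method that accesses the boxes only through their indicator values on the grid. The best error of a safe sampling method is then of order $\delta^\kappa$ in the worst case, with an instance-dependent constant and the following exponent.
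\begin{center}
\smallskip
\begin{tabular}{lc}
\hline
Assumption on $\Pcal$ & $\kappa$\\
\hline
both moment constraints can hold strictly (e.g., centered sets) & $1$\\
the mean constraint can hold strictly, or $m=1$ & $2^{-m}$\\
none, $m\ge2$ & $2^{-(m+1)}$\\
\hline
\end{tabular}
\smallskip
\end{center}
The upper bounds (Theorem~\ref{thm:rate}) are attained by the model of \cite{DLR} once $L$ is allowed to depend linearly on the dual variables. This settles the convergence question for that variant.

The lower bounds (Theorem~\ref{thm:lower}) use the covariance matrix of a random walk and $O(m)$ boxes. A single box that is not centered already produces the worst exponent. The effect is severe in low dimension. For $m=6$, one instance has $V=1/28$, but no safe sampling method can certify $V>0$ unless $\delta<2^{-64}$.

The two slow rates occur only if no feasible distribution has a density. One might therefore hope to replace centering by the existence of a feasible density. This does restore the linear rate, but Theorem~\ref{thm:strict} shows that the constant, and the Lipschitz constant of every useful dual solution, can then be doubly exponential in $m$ for data of polynomial size. For centered sets, the constant is polynomial in $m$ and in the scale of the data.

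Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:setting} fixes the model. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Literature Review}\label{sec:lit}

The moment constraints studied here are due to Delage and Ye \cite{DY}. Confidence sets were treated systematically by Wiesemann, Kuhn and Sim \cite{WKS}, and \cite{DLR} combines the two. For univariate indicator functions, Dienstbier, Liers, R\"osel and Rolfes \cite{DLRR} prove an error bound that is linear in the grid width. Their ambiguity set bounds the density by an envelope, so their result does not conflict with our exponent $1/2$ for $m=1$.

Xu, Liu and Sun \cite{XLS} prove convergence of discretizations for matrix moment constraints. Liu, Pichler and Xu \cite{LPX} obtain rates from a Hoffman lemma for moment problems under a Slater condition, and Liu, Yuan and Zhang \cite{LYZ} develop Hoffman bounds for moment equalities and inequalities. These are linear error bounds, and our examples show that such bounds fail in the present setting. It is also known that dual attainment can fail in moment problems without an interiority condition; see \cite{HMS} for recent examples.

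In finite dimensions, Sturm \cite{Sturm} proved that a linear matrix inequality has an error bound with exponent $2^{-d}$, where $d$ counts the steps of facial reduction \cite{BW}. He also showed that this exponent can be attained. Louren\c{c}o \cite{Lou} extended the bound to products of cones, with polyhedral factors costing no steps. Our upper bound follows their scheme of losing one square root per step. One could apply their theorems after placing one atom in each cell of the box arrangement, in the spirit of \cite{VBC}. The generic bounds on $d$ would then grow with the number of cells, which can be exponential in $m$. We show that $m+1$ steps suffice.

Repeated squaring as a source of doubly exponential numbers in semidefinite programming goes back to Khachiyan; see \cite{Ram,PT}. Our lower bounds use this mechanism. The new point is to realize it with box probabilities and Delage--Ye constraints alone, and to reach the exact exponent.

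\section{Problem Setting and Notation}\label{sec:setting}

\subsection{Moment Control and Confidence Boxes}

A \emph{box} is a product of $m$ possibly unbounded intervals that are either all open or all closed. Let $T$ be a compact box containing $\mu$. After a translation, $\mu=0$. Fix $\Sigma\succ0$, $\varepsilon_\mu>0$ and $\varepsilon_\Sigma\ge1$, and write
\begin{gather*}
 H(t)\coloneqq\begin{bmatrix}\Sigma&t\\t^\top&\varepsilon_\mu\end{bmatrix},\qquad
 S(\PP)\coloneqq\varepsilon_\Sigma\Sigma-\E_\PP\,tt^\top,\\
 s(\PP)\coloneqq\varepsilon_\mu-(\E_\PP t)^\top\Sigma^{-1}(\E_\PP t).
\end{gather*}
For $i$ in a finite set $I$, let $T_i$ be a box, let $0<|\varepsilon_i|\le1$, and put $\psi_i\coloneqq\sign(\varepsilon_i)\one_{T_i}$. The ambiguity set $\Pcal$ consists of the probability measures on $T$ with
\begin{equation}\label{eq:amb}
 \E_\PP H\succeq0,\qquad S(\PP)\succeq0,\qquad \E_\PP\psi_i\ge\varepsilon_i\quad(i\in I).
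\end{equation}
The first condition is equivalent to $s(\PP)\ge0$. Unless stated otherwise, we assume that $\Pcal\ne\emptyset$ and that
\begin{equation}\label{eq:sc}
\begin{aligned}
 &X_i\text{ is open if }x_i>0\text{ and closed if }x_i<0,\\
 &T_i\text{ is closed if }\varepsilon_i>0\text{ and open if }\varepsilon_i<0.
\end{aligned}
\end{equation}
Thus $v$ is lower semicontinuous and each $\psi_i$ is upper semicontinuous. Remark~\ref{rem:sc} shows that convergence can fail without \eqref{eq:sc}.

We call $\Pcal$ \emph{strictly feasible with margin $\sigma>0$} if some $\PP\in\Pcal$ satisfies $\E_\PP H\succeq\sigma\Id$ and $S(\PP)\succeq\sigma\Id$. If the confidence sets are centered, the Dirac measure at $0$ is feasible and gives the margin
\begin{equation}\label{eq:margin}
 \sigma=\min\{\varepsilon_\mu,\lambda_{\min}(\Sigma)\}.
\end{equation}

\subsection{Discretized Robust Counterparts}

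For $Y_1,Y_2\succeq0$, define the dual polynomial $p_Y(t)\coloneqq\langle H(t),Y_1\rangle-t^\top Y_2t$. A \emph{certificate} is a tuple $(Y_1,Y_2,y,y_0)$ with $y\in\R^I_{\ge0}$, $y_0\in\R$ and
\begin{equation}\label{eq:cert}
 v(t)-p_Y(t)-\sum_{i\in I}y_i\psi_i(t)-y_0\ge0\qquad\text{for all }t\in T.
\end{equation}
Its \emph{value} is $y_0+\sum_i\varepsilon_iy_i-\varepsilon_\Sigma\langle\Sigma,Y_2\rangle$. Integrating \eqref{eq:cert} shows that this value is at most $V$.

Let $R\coloneqq\max\{1,\max_{t\in T}\|t\|\}$, with the Euclidean norm. Both $H(t)$ and $tt^\top$ are $2R$-Lipschitz on $T$ in the spectral norm. Hence the Lipschitz constant of $p_Y$ on $T$ satisfies
\[
 \Lip(p_Y)\le L(Y)\coloneqq2R(\Tr Y_1+\Tr Y_2).
\]
A \emph{discretization of width $\delta$} consists of a finite set $T_N\subseteq T$ and functions $\tilde v,\tilde\psi_i$ on $T_N$ with two properties.
\begin{itemize}
\item[(D1)] For every $t\in T$ there is $\bar t\in T_N$ with $\|t-\bar t\|_\infty\le\delta$, $\tilde v(\bar t)\le v(t)$ and $\tilde\psi_i(\bar t)\ge\psi_i(t)$ for all $i$.
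\item[(D2)] For every $\bar t\in T_N$ there is $t\in T$ with $\|t-\bar t\|_\infty\le\delta$, $v(t)\le\tilde v(\bar t)$ and $\psi_i(t)\ge\tilde\psi_i(\bar t)$ for all $i$.
\end{itemize}
The discretized counterpart is the semidefinite program
\begin{equation}\label{eq:VN}
\begin{aligned}
 V_N\coloneqq\sup\ &y_0+\sum_{i\in I}\varepsilon_iy_i-\varepsilon_\Sigma\langle\Sigma,Y_2\rangle\\
 \text{s.t.}\ &\tilde v(\bar t)-p_Y(\bar t)-\sum_{i\in I}y_i\tilde\psi_i(\bar t)-y_0\ge L(Y)\delta\sqrt m\quad(\bar t\in T_N),\\
 &Y_1,Y_2\succeq0,\quad y\ge0.
\end{aligned}
\end{equation}
By (D1), every feasible point is a certificate. Therefore $V_N\le V$.

We use two discretizations. The set $T_N$ \emph{resolves} the boxes if for every $t\in T$ there is $\bar t\in T_N$ with $\|t-\bar t\|_\infty\le\delta$ that lies in exactly the same boxes $X_i$, $T_i$. In that case \emph{plain sampling}, $\tilde v=v$ and $\tilde\psi_i=\psi_i$, satisfies (D1) and (D2).

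The second rule is suited to boxes that are decision variables. Suppose that the open cubes $Q(\bar t)\coloneqq\bar t+(-\delta,\delta)^m$, $\bar t\in T_N$, cover $T$. \emph{Cube sampling} sets
\[
 \tilde v(\bar t)=\sum_{i=1}^k\min_{Q(\bar t)}x_i\one_{X_i},\qquad \tilde\psi_i(\bar t)=\max_{Q(\bar t)}\psi_i.
\]
It always satisfies (D1). It satisfies (D2) once $2\delta$ is smaller than all gaps between distinct endpoints, in the same coordinate, of the boxes $T$, $X_i$, $T_i$. To see this, let $t_j$ be the unique endpoint in $(\bar t_j-\delta,\bar t_j+\delta)$, or $t_j=\bar t_j$ if there is none. Then $t\in T$. Among the given boxes, every open one that contains $t$ contains $Q(\bar t)$, and every closed one that meets $Q(\bar t)$ contains $t$. Now \eqref{eq:sc} gives (D2).

\subsection{Relation to the Model of Dienstbier, Liers and Rolfes}

With plain sampling, \eqref{eq:VN} is the model of \cite[Lemma 2 and Theorem 2]{DLR} with the following changes. There, the traces in the formula for $L$ are replaced by a priori bounds, which is where centering is used. We keep them as variables. We also work with the indicator functions themselves instead of continuous approximations. Finally, our resolution condition is the hypothesis of \cite[Lemma 2]{DLR} with membership patterns in place of level sets, so that it applies to all weights $y$. We do not analyze the particular binary encoding in \cite[Theorem 3]{DLR}.

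\section{Convergence without centered confidence sets}\label{sec:upper}

\subsection{An error bound for the ambiguity set}

Let $F_1,\dots,F_J\subseteq T$ be nonempty polytopes. We consider probability measures on the space of labeled points
\[
 \Omega\coloneqq\{(\ell,t):1\le\ell\le J,\ t\in F_\ell\},
\]
with the metric $\|t-t'\|+\one_{\ell\ne\ell'}$. Let $W$ be the corresponding $1$-Wasserstein distance. A set of such measures is \emph{polyhedral} if it is defined by finitely many inequalities $\E_\PP\phi_j\le0$, where each $\phi_j(\ell,\cdot)$ is a maximum of finitely many affine functions. The violation of the moment constraints,
\[
 \rho(\PP)\coloneqq\max\{0,-\lambda_{\min}(S(\PP)),-s(\PP)\},
\]
is bounded and Lipschitz continuous with respect to $W$. The letter $K$ denotes constants that do not depend on $\PP$ and may change from line to line.

We first transfer Hoffman's bound to measures.

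\begin{lemma}\label{lem:hoffman}
If $\Qcal=\{\PP:\E_\PP\phi_j\le0\text{ for all }j\}$ is polyhedral and nonempty, then $W(\PP,\Qcal)\le K\max_j(\E_\PP\phi_j)_+$ for every probability measure $\PP$ on $\Omega$.
\end{lemma}

\begin{proof}
Write each $F_\ell$ as a finite union of simplices on which all $\phi_j(\ell,\cdot)$ are affine. Assign each $\omega\in\Omega$ to the first labeled simplex that contains it. Let $\beta_u(\omega)$ be its barycentric coordinates, where $u$ ranges over all labeled vertices and $\beta_u(\omega)=0$ if $u$ is not a vertex of that simplex. With $\bar\beta=\E_\PP\beta$, we have $\E_\PP\phi_j=\sum_u\bar\beta_u\phi_j(u)$.

Since $\Qcal\ne\emptyset$, the probability vectors $\beta'$ with $\sum_u\beta'_u\phi_j(u)\le0$ for all $j$ form a nonempty polytope. By Hoffman's bound \cite{Hof}, it contains a point with $\|\beta'-\bar\beta\|_1\le K\max_j(\E_\PP\phi_j)_+$.

Put $r_u=\min\{1,\beta'_u/\bar\beta_u\}$, with $r_u=1$ if $\bar\beta_u=0$, and let $\alpha(\omega)=\sum_ur_u\beta_u(\omega)$. Whenever $\alpha(\omega)>0$, move the fraction $\alpha(\omega)$ of the mass at $\omega$ to the point $\sum_ur_u\beta_u(\omega)u/\alpha(\omega)$. This point lies in the same simplex, at distance at most $(1-\alpha(\omega))\diam\Omega$ from $\omega$. The remaining mass is
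\[
 \E_\PP(1-\alpha)=\sum_u(\bar\beta_u-\beta'_u)_+=\sum_u(\beta'_u-\bar\beta_u)_+.
\]
Distribute it by placing $(\beta'_u-\bar\beta_u)_+$ on each vertex $u$. The resulting measure $\PP'$ satisfies $\E_{\PP'}\phi_j=\sum_u\beta'_u\phi_j(u)\le0$, and $W(\PP,\PP')\le\|\beta'-\bar\beta\|_1\diam\Omega$.
\end{proof}

The next lemma is one step of facial reduction. It treats all polytopes $F_\ell$ at once, including those that carry no mass. This is why the number of steps will not depend on $J$.

\begin{lemma}\label{lem:step}
Let $\Qcal$ be polyhedral and let $\Fcal\coloneqq\{\PP\in\Qcal:\rho(\PP)=0\}$ be nonempty. Suppose that $Y\succeq0$ and $\lambda\ge0$ satisfy
\begin{equation}\label{eq:sep}
 g(\PP)\coloneqq-\langle Y,S(\PP)\rangle-\lambda s(\PP)\ge0\qquad\text{for all }\PP\in\Qcal.
\end{equation}
Then there is a polyhedral set $\Qcal'$ with $\Fcal\subseteq\Qcal'\subseteq\Qcal$ such that
\begin{itemize}
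\item[(i)] $YS=0$ on $\Qcal'$, and $s\ge0$ on $\Qcal'$ if $\lambda>0$;
\item[(ii)] $W(\PP,\Qcal')\le K\sqrt{\rho(\PP)}$ for all $\PP\in\Qcal$.
\end{itemize}
\end{lemma}

\begin{proof}
For $a=(a_0,\dots,a_J)\in T^{J+1}$, define
\[
 D(\PP,a)\coloneqq\E_\PP\big[(t-a_\ell)^\top Y(t-a_\ell)\big]+\lambda(\E_\PP t-a_0)^\top\Sigma^{-1}(\E_\PP t-a_0).
\]
In $g(\PP)-D(\PP,a)$, the terms that are quadratic in $t$ or in $\E_\PP t$ cancel. This difference is therefore an affine function of the finitely many masses and first moments of $\PP$ on the labels. It is concave and continuous in $a$.

Given $\PP\in\Qcal$, choose $a_0=\E_\PP t$, and let $a_\ell$ be the conditional mean of $t$ on label $\ell$ (arbitrary for labels of mass zero). Let $\hat\PP$ move all mass of label $\ell$ to $(\ell,a_\ell)$. Jensen's inequality gives $\hat\PP\in\Qcal$, so $g(\PP)-D(\PP,a)=g(\hat\PP)\ge0$. As $T^{J+1}$ is compact and convex, the minimax theorem \cite{Sion} yields a single $a$ that works for all $\PP$. We fix this $a$ and obtain
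\[
 D(\PP,a)\le g(\PP)\le(\Tr Y+\lambda)\rho(\PP)\qquad\text{for all }\PP\in\Qcal.
\]
Let $\PP\in\Qcal$ and $\rho=\rho(\PP)$. The last inequality implies
\begin{equation}\label{eq:res}
 \E_\PP\|Y(t-a_\ell)\|_1\le K\sqrt\rho,\qquad\lambda\|\E_\PP t-a_0\|\le K\sqrt\rho.
\end{equation}
The matrix $Z=S(\PP)+\rho\Id$ is positive semidefinite and uniformly bounded. By \eqref{eq:sep}, $\langle Y,Z\rangle\le(\lambda+\Tr Y)\rho$. Since $\|YZ\|_F^2\le\|Y\|\,\|Z\|\,\langle Y,Z\rangle$, it follows that $\|YS(\PP)\|\le K\sqrt\rho$. Together with \eqref{eq:res}, this shows that
\begin{equation}\label{eq:lin}
 \varepsilon_\Sigma Y\Sigma-\E_\PP[Ya_\ell t^\top]=YS(\PP)+\E_\PP[Y(t-a_\ell)t^\top]
\end{equation}
has norm at most $K\sqrt\rho$.

Define $\Qcal'$ by adding to $\Qcal$ the polyhedral constraints
\[
 \E_\PP\|Y(t-a_\ell)\|_1\le0,\qquad \E_\PP[Ya_\ell t^\top]=\varepsilon_\Sigma Y\Sigma,\qquad\lambda(\E_\PP t-a_0)=0.
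\]
Every $\PP\in\Qcal$ violates them by at most $K\sqrt{\rho(\PP)}$. Hence $\Fcal\subseteq\Qcal'$, and Lemma~\ref{lem:hoffman} gives (ii). On $\Qcal'$, identity \eqref{eq:lin} gives $YS=0$. If $\lambda>0$, all members of $\Qcal'$ have the same mean as the members of $\Fcal$, so $s\ge0$ on $\Qcal'$.
\end{proof}

\begin{theorem}\label{thm:eb}
Let $\Qcal$ be polyhedral and let $\Fcal=\{\PP\in\Qcal:\rho(\PP)=0\}$ be nonempty. Then
\[
 W(\PP,\Fcal)\le K\rho(\PP)^{2^{-d}}\qquad\text{for all }\PP\in\Qcal
\]
with $d=m+1$. If $m=1$, or if $s(\PP)>0$ for some $\PP\in\Fcal$, this holds with $d=m$.
\end{theorem}

\begin{proof}
We shrink $\Qcal$ repeatedly and maintain a subspace $U\subseteq\R^m$ on which $S(\PP)$ vanishes for all $\PP\in\Qcal$. Initially $U=\{0\}$. Call the mean \emph{settled} if $s\ge0$ on all of $\Qcal$. We stop when there is $\PP^\circ\in\Qcal$ such that $S(\PP^\circ)$ is positive definite on $U^\perp$ and, unless the mean is settled, $s(\PP^\circ)>0$. This holds trivially if $U=\R^m$ and the mean is settled.

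Suppose that there is no such $\PP^\circ$. Since $S$ is affine and $s$ is concave, separation gives $(Y,\lambda)\neq0$ satisfying \eqref{eq:sep}, where $Y\succeq0$ has its range in $U^\perp$, $\lambda\ge0$, and $\lambda=0$ if the mean is settled. Replace $\Qcal$ by the set $\Qcal'$ of Lemma~\ref{lem:step}, and add the range of $Y$ to $U$. Each step enlarges $U$ or settles the mean. Hence there are at most $m+1$ steps.

If $s(\PP)>0$ for some $\PP\in\Fcal$, then \eqref{eq:sep} forces $\lambda=0$, so there are at most $m$ steps. If $m=1$, the mean constraint $|\E_\PP t|\le\sqrt{\varepsilon_\mu\Sigma}$ is polyhedral, and we add it to $\Qcal$ at the outset. By Lemma~\ref{lem:hoffman} and $\varepsilon_\mu>0$, this costs a distance of at most $K\rho(\PP)$. At most one step remains.

In each step, a measure with violation $\rho$ is moved by at most $K\sqrt\rho$, and so its new violation is at most $K\sqrt\rho$. Starting from $\PP$, we thus reach a measure $\PP'$ in the final set for which $W(\PP,\PP')$ and $\rho(\PP')$ are at most $K\rho(\PP)^{2^{-d}}$. Let $\sigma>0$ be a margin for the strict inequalities satisfied by $\PP^\circ$, and put $\theta=\rho(\PP')/(\rho(\PP')+\sigma)$. Then $(1-\theta)\PP'+\theta\PP^\circ$ belongs to $\Fcal$ and has distance at most $\theta\diam\Omega$ from $\PP'$.
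\end{proof}

\subsection{Rates for the discretized counterpart}

In each coordinate, the endpoints of all boxes divide the side of $T$ into points and open intervals. The products of these pieces, called \emph{cells}, partition $T$. The functions $v$ and $\psi_i$ are constant on each cell.

\begin{theorem}\label{thm:rate}
Assume $\Pcal\ne\emptyset$ and \eqref{eq:sc}. Every discretization of width $\delta$ satisfies
\[
 0\le V-V_N\le K\|x\|_1\delta^\kappa,
\]
where $K$ depends on the instance, but neither on the heights $x$ nor on the discretization. One may take
\begin{itemize}
\item[(a)] $\kappa=2^{-(m+1)}$ in all cases;
\item[(b)] $\kappa=2^{-m}$ if $m=1$ or if $s(\PP)>0$ for some $\PP\in\Pcal$;
\item[(c)] $\kappa=1$ and $K=4R\sqrt m/\sigma$ if $\Pcal$ is strictly feasible with margin $\sigma$.
\end{itemize}
Case \textup{(c)} applies if the confidence sets are centered or if some $\PP\in\Pcal$ has a Lebesgue density.
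\end{theorem}

\begin{proof}
Let $\Delta=2R\delta\sqrt m$. After eliminating $y_0$ from \eqref{eq:VN}, $V_N$ is the supremum over $(Y,y)$ of the minimum, over probability measures $\bar\PP$ on $T_N$, of
\[
 \E_{\bar\PP}\tilde v-\langle\E_{\bar\PP}H+\Delta\Id,Y_1\rangle-\langle S(\bar\PP)+\Delta\Id,Y_2\rangle-\sum_{i\in I}y_i(\E_{\bar\PP}\tilde\psi_i-\varepsilon_i).
\]
These measures form a compact simplex, so the minimum and the supremum can be exchanged \cite{Sion}. Since $V_N\le V<\infty$, there is a $\bar\PP$ with
\[
 \E_{\bar\PP}\tilde v=V_N,\quad\E_{\bar\PP}H\succeq-\Delta\Id,\quad S(\bar\PP)\succeq-\Delta\Id,\quad\E_{\bar\PP}\tilde\psi_i\ge\varepsilon_i.
\]
Moving its atoms according to (D2) gives a measure $\PP$ on $T$ with
\begin{equation}\label{eq:relaxed}
 \E_\PP v\le V_N,\quad\E_\PP H\succeq-2\Delta\Id,\quad S(\PP)\succeq-2\Delta\Id,\quad\E_\PP\psi_i\ge\varepsilon_i.
\end{equation}

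For (c), mix $\PP$ with a measure of margin $\sigma$, giving the latter the weight $2\Delta/(2\Delta+\sigma)$. The mixture lies in $\Pcal$. Since the values of $v$ differ by at most $\|x\|_1$, we get $V\le V_N+2\Delta\|x\|_1/\sigma$.

For (a) and (b), testing $\E_\PP H$ with the vector $(-\Sigma^{-1}\E_\PP t,1)$ shows that $s(\PP)\ge-K\delta$. Thus $\rho(\PP)\le K\delta$. Let the $F_\ell$ be the closures of the cells, and let $v_\ell,\psi_{i\ell}$ be the values of $v,\psi_i$ on cell $\ell$. Let $\Qcal$ be the polyhedral set given by $\E\psi_{i\ell}\ge\varepsilon_i$ for $i\in I$. Labeling each point with its cell lifts $\PP$ to $\Qcal$ and lifts the members of $\Pcal$ to $\Fcal$.

Conversely, \eqref{eq:sc} gives $v(t)\le v_\ell$ and $\psi_i(t)\ge\psi_{i\ell}$ for all $t\in F_\ell$. Hence the $t$-marginal of every $\PP'\in\Fcal$ lies in $\Pcal$, and $V\le\E_{\PP'}v_\ell$. The function $(\ell,t)\mapsto v_\ell$ is $\|x\|_1$-Lipschitz on $\Omega$. Therefore $V\le V_N+\|x\|_1W(\PP,\Fcal)$, and Theorem~\ref{thm:eb} applies.

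It remains to prove the last statement. Centered sets are covered by \eqref{eq:margin}. If a member of $\Pcal$ has a density, only open cells carry mass. Collapse the mass of each cell to its conditional mean. This preserves the mean and all cell probabilities, and it lowers the second moment matrix by a positive definite matrix. Now multiply all atoms by a factor slightly below $1$. They stay in their cells, and both moment constraints hold strictly.
\end{proof}

In \cite{DLR}, a linear objective is maximized subject to \eqref{eq:dro}, either over the heights (Case~1) or over the corners of the boxes $X_i$ (Case~2). The safe approximation accepts a decision if \eqref{eq:VN} has a feasible point of value at least $b$.

\begin{corollary}
Assume that $\Pcal\ne\emptyset$ and that \eqref{eq:sc} holds for all admissible decisions.
\begin{itemize}
\item[(i)] In Case~1, let the heights range over a compact convex set containing a point $x^\circ$ with $V>b$. With cube sampling, or with plain sampling on resolving sets, the loss in optimal value is $O(\delta^\kappa)$ for $\kappa$ as in Theorem~\ref{thm:rate}.
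\item[(ii)] In Case~2, suppose that the optimal value is approached by decisions with $V>b$. With cube sampling, the optimal values converge to it as $\delta\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
Accepted decisions satisfy \eqref{eq:dro} by (D1). In (i), $V$ is concave in $x$. If $x^*$ is optimal, then $(1-\theta)x^*+\theta x^\circ$ has $V_N>b$ when $\theta$ is a sufficiently large multiple of $\delta^\kappa$ and $\delta$ is small. In (ii), apply Theorem~\ref{thm:rate} to a fixed decision with $V>b$. That decision is accepted for all small $\delta$.
\end{proof}

\section{Lower bounds for sampling methods}\label{sec:lower}

Throughout this section, $T=[-3,3]^m$, $\varepsilon_\Sigma=1$ and $k=1$. The grid is $T_N=\delta\Z^m\cap T$ with $\delta=1/(8N)$, $N\in\N$.

A \emph{sampling method} receives $T$, $\delta$, the moment data, the numbers $\varepsilon_i$ and $x_i$, and the values of all indicator functions on $T_N$. It returns a number $\hat V$. It is \emph{safe} if $\hat V\le V$ for every instance whose boxes are resolved by $T_N$. We place no limit on its running time or on the form of its safety term. Plain sampling with $\hat V=V_N$ is one such method.

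We compare an instance with a \emph{perturbed instance} in which some endpoints are shifted by $\gamma<\delta$ without changing any indicator value on $T_N$. The method returns the same number for both, so $\hat V$ is at most the perturbed value. In all instances below, perturbed or not, each coordinate can be rounded by at most $\delta$ to a multiple of $\delta$ without entering or leaving any side interval of a box. Hence $T_N$ resolves them all.

The same comparison also bounds certificates, however they are computed.

\begin{lemma}\label{lem:cert}
Let $\PP$ and $\PP'$ be probability measures on $T$. Suppose that $\PP$ satisfies the moment constraints, $\PP'$ satisfies the confidence constraints, and $\PP'$ arises from $\PP$ by moving mass $q$ over a distance of at most $\gamma$. Then every certificate has value at most $\E_{\PP'}v+q\gamma\Lip(p_Y)$.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:cert} with respect to $\PP'$, and use
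\[
 \E_{\PP'}p_Y\ge\E_\PP p_Y-q\gamma\Lip(p_Y)\ge-\varepsilon_\Sigma\langle\Sigma,Y_2\rangle-q\gamma\Lip(p_Y).\qedhere
\]
\end{proof}

\subsection{The exponents are optimal}

Let $x_1=1$ and
\[
 q=\frac1{m+1},\qquad\Sigma_{ij}=q\min\{i,j\},\qquad B_j=\{t:|t_i|<1\text{ for all }i\le j\}.
\]
We use the increments $z_j=t_j-t_{j-1}$, where $t_0=0$. In these coordinates the moment constraints read
\begin{equation}\label{eq:z}
 \E\,zz^\top\preceq q\Id,\qquad\|\E z\|^2\le q\varepsilon_\mu.
\end{equation}

\begin{example}\label{ex:1}
Let $m\ge1$ and $\varepsilon_\mu=q/4$. Take $X_1=\{t:|t_i|<\frac12\text{ for }i<m,\ t_m>\frac34\}$ and the nested confidence constraints
\begin{equation}\label{eq:nested}
 \PP(B_j)\le1-jq\qquad(1\le j\le m).
\end{equation}
\end{example}

\begin{example}\label{ex:2}
Let $m\ge2$ and $\varepsilon_\mu=q$. Take $X_1=\{t:t_1>\frac12\}$ and the confidence constraints
\begin{gather*}
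 \PP(B_{m-1}\cap\{t_m<1\})\le q,\qquad \PP(B_{m-1}\cap\{t_m>\tfrac12\})\le q,\\
 \PP(B_{j-1}\cap\{\pm t_j>\tfrac12\})\le q/2\qquad(1<j<m,\text{ for each sign}).
\end{gather*}
Only the first box contains $\mu=0$. Thus exactly one confidence set violates the centering assumption.
\end{example}

The constraints \eqref{eq:nested} ask the walk $t_1,\dots,t_m$ to leave $(-1,1)$ as often as Kolmogorov's maximal inequality allows for a martingale with covariance $\Sigma$. This determines the walk up to signs.

\begin{lemma}\label{lem:rigid}
In Example~\ref{ex:1}, $V=q/4$, and $\Pcal$ contains a distribution with mean $0$ and covariance $\Sigma$. In Example~\ref{ex:2}, $V=q/2$.
\end{lemma}

\begin{proof}
The constraints of Example~\ref{ex:2} give $\PP(B_m)\le q$, $\PP(B_{m-1})\le2q$, and $\PP(B_{j-1})\le\PP(B_j)+q$ for $1<j<m$. Hence \eqref{eq:nested} holds in both examples.

Let $\PP\in\Pcal$, and let $\tau$ be the first index with $|t_\tau|\ge1$, or $\tau=\infty$ if there is none. Then $\PP(\tau\le j)\ge jq$. We show by induction on $j$ that $\PP(\tau=j)=q$ and $|z_j|=\one_{\{\tau=j\}}$ almost surely. If this holds for all smaller indices, then $\PP(\tau=j)\ge q$. Moreover, on $\{\tau=j\}$ we have $t_{j-1}=0$ and hence $|z_j|\ge1$. The bound $\E z_j^2\le q$ now forces both claims.

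Consequently, there is $\xi\in[-1,1]^m$ with
\[
 \PP(z=0)=q,\qquad\PP(z=\pm e_j)=q(1\pm\xi_j)/2.
\]
Such a measure satisfies \eqref{eq:nested}, and it satisfies \eqref{eq:z} if and only if $\|\xi\|^2\le\varepsilon_\mu/q$. In Example~\ref{ex:1} this means $\|\xi\|\le\frac12$. Since $\PP(X_1)=q(1+\xi_m)/2$, we obtain $V=q/4$. The choice $\xi=0$ gives mean $0$ and covariance $\Sigma$.

In Example~\ref{ex:2}, the first confidence constraint forces $\xi_m=1$. Then $\|\xi\|\le1$ forces $\xi=e_m$. This measure satisfies all constraints and has $\PP(X_1)=q/2$.
\end{proof}

We perturb both examples by replacing $|t_1|<1$ with $|t_1|<1-\gamma$ in every $B_j$. The adversary can then rotate the atoms, and each small rotation makes room for a much larger one.

\begin{lemma}\label{lem:rot}
Let $0<\theta\le\frac12$ and $\gamma=\theta^{2^m}$. The perturbed ambiguity set contains a measure with $\PP(X_1)\le(1-2\theta)V$ in Example~\ref{ex:1}, and one with $\PP(X_1)=(1-\sqrt\theta)V$ in Example~\ref{ex:2}.
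\end{lemma}

\begin{proof}
Put $\theta_j=\theta^{2^{m-j}}$ and $c_j=(1-\theta_j^2)^{1/2}$. For $j<m$ we have $\theta_j=\theta_{j+1}^2\le\frac14$. Starting with $w_1=e_1$, define
\[
 u_j=c_jw_j-\theta_je_{j+1},\qquad w_{j+1}=\theta_jw_j+c_je_{j+1}\qquad(1\le j<m),
\]
and let $u_m=c_mw_m$ and $u_0=\theta w_m$. Each $w_j$ is a nonnegative unit vector supported on the first $j$ coordinates. Each step is a plane rotation, so $u_1,\dots,u_{m-1},w_m$ is an orthonormal basis. For $\xi_0,\dots,\xi_m\in[-1,1]$, define $\PP$ by $\PP(z=\pm u_j)=q(1\pm\xi_j)/2$. Then
\begin{equation}\label{eq:mom}
 \E\,zz^\top=q\Id,\qquad\|\E z\|^2=q^2\Big[\sum_{j=1}^{m-1}\xi_j^2+(c_m\xi_m+\theta\xi_0)^2\Big].
\end{equation}

Let $t^j$ be the point with increment vector $u_j$. From $\|w_{j+1}\|_1=\theta_j\|w_j\|_1+c_j$ we obtain $1\le\|w_j\|_1\le\frac43$ by induction. In particular, all points $\pm t^j$ lie in $T$. For $j\ge2$, the first $j-1$ entries of $w_j$ sum to $\theta_{j-1}\|w_{j-1}\|_1\le\frac13$. Therefore
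\begin{equation}\label{eq:small}
 0\le t^j_i\le\tfrac13\ \ (1\le i<j),\qquad0\le t^0_i\le\tfrac13\ \ (i<m),\qquad0\le t^0_m\le\tfrac23.
\end{equation}
Next, $t^j_j=c_j\|w_j\|_1$ for $j\ge1$. For $1\le j<m$ this gives
\[
 (t^{j+1}_{j+1})^2\ge(1-\theta_j)(\theta_j+c_j)^2=1+\theta_j\big(2c_j(1-\theta_j)-1\big)\ge1,
\]
because $c_j\ge1-\theta_j\ge\frac34$. Also $c_1\ge1-\theta_1^2=1-\gamma$. Hence
\begin{equation}\label{eq:large}
 1-\gamma\le t^1_1\le1,\qquad t^j_j\ge1\quad(2\le j\le m).
\end{equation}
Thus $\pm t^1,\dots,\pm t^j$ lie outside the perturbed box $B_j$.

In Example~\ref{ex:1}, this proves \eqref{eq:nested}. Choose $\xi_0=1$, $\xi_m=-\frac12-\theta$ and all other $\xi_j=0$. Then $-\frac12\le c_m\xi_m+\theta\le\frac12$, so \eqref{eq:z} holds. By \eqref{eq:small} and \eqref{eq:large}, the only atom that can lie in $X_1$ is $t^m$. Its mass is $(1-2\theta)q/4$.

In Example~\ref{ex:2}, choose $\xi_0=-1$, $\xi_1=-\sqrt\theta$, $\xi_m=1$ and all other $\xi_j=0$. The bracket in \eqref{eq:mom} equals $\theta+1-2\theta c_m\le1$, so \eqref{eq:z} holds. Among the atoms of positive mass, \eqref{eq:small} and \eqref{eq:large} show that the first confidence box contains only $-t^0$ and the second only $t^m$. The box $B_{j-1}\cap\{\pm t_j>\frac12\}$ contains only the atom $\pm t^j$ of matching sign. Hence all confidence constraints hold. The only atom in $X_1$ is $t^1$, with mass $(1-\sqrt\theta)q/2$.
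\end{proof}

\begin{theorem}\label{thm:lower}
For every $\delta=1/(8N)$, every safe sampling method satisfies
\begin{align*}
 V-\hat V&\ge V\min\{1,\,2\delta^{2^{-m}}\}&&\text{in Example~\ref{ex:1}},\\
 V-\hat V&\ge V\min\{2^{-1/2},\,\delta^{2^{-(m+1)}}\}&&\text{in Example~\ref{ex:2}}.
\end{align*}
Hence the exponents in Theorem~\ref{thm:rate}\textup{(b)} and, for $m\ge2$, in Theorem~\ref{thm:rate}\textup{(a)} are optimal. Moreover, in Example~\ref{ex:2}, every certificate of value at least $(1-\eta)V$, where $0<\eta\le\frac13$, satisfies
\[
 \Lip(p_Y)\ge\tfrac14(2\eta)^{1-2^{m+1}}.
\]
\end{theorem}

\begin{proof}
For $\gamma<\delta$, the perturbation changes no indicator value on $T_N$. Apply Lemma~\ref{lem:rot} and let $\theta$ increase to $\min\{\frac12,\delta^{2^{-m}}\}$. This proves the two error bounds. By Lemma~\ref{lem:rigid}, Example~\ref{ex:1} satisfies the hypothesis of Theorem~\ref{thm:rate}(b).

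For the last claim, let $\PP$ be the measure from Lemma~\ref{lem:rot} with $\theta=4\eta^2$, so that $\gamma=(2\eta)^{2^{m+1}}$. Obtain $\PP'$ by changing the first coordinate of the atoms $\pm t^1$ to $\pm1$. All other atoms have $|t_1|\le\frac13$. Hence $\PP'$ satisfies the unperturbed confidence constraints, and $\PP'(X_1)=(1-2\eta)V$. Lemma~\ref{lem:cert} gives $\eta V\le q\gamma\Lip(p_Y)$, and $V=q/2$.
\end{proof}

In particular, the conclusion of \cite[Lemma 1]{DLR} can fail as soon as one confidence set is not centered. In Example~\ref{ex:2}, certifying three quarters of the true value already requires $\Lip(p_Y)\ge2^{2^{m+1}-3}$.

\begin{remark}
The exponent $1$ in Theorem~\ref{thm:rate}(c) is also optimal. Take no confidence sets, $\Sigma=\frac12\Id$, $x_1=1$ and $X_1=\{|t_1|<1\}$. Chebyshev's inequality is tight here and gives $V=\frac12$. For $X_1=\{|t_1|<1-\gamma\}$ with $\gamma<\delta$, the value is $1-\frac12(1-\gamma)^{-2}\le\frac12-\gamma$. Hence $V-\hat V\ge\delta$.
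\end{remark}

\begin{remark}\label{rem:sc}
Convention \eqref{eq:sc} cannot be dropped from Theorem~\ref{thm:rate}(a) and (b). In Example~\ref{ex:1} with $m=1$, replace $X_1$ by the closed box $[-1,1]$. Then $V=1$. The grid measure with mass $\frac14$ on each of $\pm(1+\delta)$ and mass $\frac12$ on $0$ violates only the second moment constraint, and by less than $2R\delta$. Integrating the constraint of \eqref{eq:VN} against it shows that plain sampling gives $V_N\le\frac12$ for every $N$.
\end{remark}

\subsection{Doubly exponential grids under strict feasibility}

Strict feasibility could be obtained by relaxing the examples above by a doubly exponentially small amount, but writing that amount down takes exponentially many bits. The next instance generates the small amount itself. A first chain of overlapping boxes leaves a tiny positive slack in one direction, and a second chain amplifies any slack in that direction.

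\begin{example}\label{ex:3}
Let $n\ge3$, $m=3n+2$, $h=2n+2$ and $q=1/(2m)$. For $2\le j\le m$, put
\[
 \pi(j)=\begin{cases}h&\text{if }j\le h-2,\\ j&\text{if }j\in\{h-1,h\},\\1&\text{if }j>h,\end{cases}
 \qquad
 \begin{aligned}
 a_j&=e_j+e_{\pi(j)},\\ a_j'&=e_j+e_{j-1},\\ \hat a_j&=e_j+e_{j-1}+e_{\pi(j)}.
 \end{aligned}
\]
With $\mathbf1$ the all-ones vector, define the closed boxes $A_j=[a_j,\hat a_j+\frac12\mathbf1]$ and $A_j'=[a_j',\hat a_j+\frac12\mathbf1]$. The confidence constraints are $\PP(A_j)\ge q$ and $\PP(A_j')\ge q$ for $2\le j\le m$. The remaining data are
\[
 \Sigma=q\Big(e_1e_1^\top+\sum_{j=2}^m\big(a_ja_j^\top+a_j'a_j'^\top\big)\Big),\quad\varepsilon_\mu=1,\quad X_1=A_m\cap A_m',\quad x_1=-1.
\]
Thus $-V$ is the largest possible probability of $X_1$.
\end{example}

All numbers in this instance are rationals of $O(\log m)$ bits. The matrix with columns $e_1,a_2',\dots,a_m'$ has an inverse with entries in $\{0,\pm1\}$, so $\lambda_{\min}(\Sigma)\ge q/m^2$. If the confidence sets were replaced by centered ones, \eqref{eq:margin} and Theorem~\ref{thm:rate}(c) would bound the error by $24m^4\delta$.

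\begin{theorem}\label{thm:strict}
Example~\ref{ex:3} has the following properties.
\begin{itemize}
\item[(a)] $\Pcal$ contains a measure whose density is positive on all of $T$. In particular, $\Pcal$ is strictly feasible.
\item[(b)] $V\ge-q\,2^{-2^n}$.
\item[(c)] If $\delta=1/(8N)\ge2^{-2^n}$, every safe sampling method returns $\hat V\le-q/8$.
\item[(d)] Every certificate of value at least $-q/16$ has $\Lip(p_Y)\ge2^{2^n-3}$.
\end{itemize}
\end{theorem}

\begin{proof}
The $3(m-1)$ points $a_j,a_j',\hat a_j$ are distinct. Rounding a point of $A_j\cup A_j'$ down to the integer lattice gives $a_j$, $a_j'$ or $\hat a_j$. Hence the sets $A_j\cup A_j'$ are pairwise disjoint. Since $\pi(j)\ne j-1$, we have $A_j\cap A_j'=[\hat a_j,\hat a_j+\frac12\mathbf1]$. The mean constraint follows from $S(\PP)\succeq0$, because $(\E t)(\E t)^\top\preceq\E\,tt^\top$ and $\varepsilon_\mu=1$.

The construction rests on the identity
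\[
 G_j\coloneqq a_ja_j^\top+a_j'a_j'^\top-\hat a_j\hat a_j^\top=e_je_j^\top-e_{\pi(j)}e_{j-1}^\top-e_{j-1}e_{\pi(j)}^\top.
\]
Write $G(\nu)=e_1e_1^\top+\sum_{j=2}^m\nu_jG_j$. For $\nu\in[0,1]^{m-1}$, let $\PP_\nu$ put mass $q(1-\nu_j)$ on each of $a_j$ and $a_j'$, mass $q\nu_j$ on $\hat a_j$, and the remaining mass on the origin. The origin receives at least $1/m$. This measure satisfies the confidence constraints, and $S(\PP_\nu)=qG(\nu)$.

(a) We claim that $G(\nu)\succ0$ for some $\nu\in[0,1]^{m-1}$. Otherwise, separation gives $Y\succeq0$, $Y\ne0$, with $\langle Y,G(\nu)\rangle\le0$ for all such $\nu$. Taking $\nu=0$ shows that $Y_{11}=0$. Taking unit vectors then shows that $Y_{jj}\le2Y_{\pi(j),j-1}$ for $j\ge2$. If $Y_{j-1,j-1}=0$, the whole column $j-1$ of $Y$ vanishes, and so $Y_{jj}=0$. By induction $Y=0$, a contradiction.

For this $\nu$, the inequality $S(\PP_\nu)\succ0$ survives small changes of the measure. First move a little mass from the origin to every $\hat a_j$, which makes all confidence constraints strict. Next spread each atom $a$ uniformly over a small cube with lower corner $a$. Finally, mix in a small amount of the uniform distribution on $T$.

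(b) Let $\PP\in\Pcal$ and put $\nu_j=\PP(A_j\cap A_j')/q\geq 0$. Both $A_j\setminus A_j'$ and $A_j'\setminus A_j$ have mass at least $q(1-\nu_j)$. For $g\in\R^m_{\ge0}$, the function $(g^\top t)^2$ is minimized over each of $A_j$, $A_j'$ and $A_j\cap A_j'$ at the lower corner. Therefore
\[
 g^\top\Sigma g\ge\E_\PP(g^\top t)^2\ge q\sum_{j=2}^m\Big[(1-\nu_j)\big((g^\top a_j)^2+(g^\top a_j')^2\big)+\nu_j(g^\top\hat a_j)^2\Big].
\]
By the definition of $\Sigma$, this says that
\begin{equation}\label{eq:copos}
 g_1^2+\sum_{j=2}^m\nu_j\big(g_j^2-2g_{\pi(j)}g_{j-1}\big)\ge0\qquad\text{for all }g\in\R^m_{\ge0}.
\end{equation}
First take $g_j=2^{-2^{2n-j}}$ for $j\le2n$, $g_{h-1}=g_h=1$, and $g_j=0$ for $j>h$. Then $g_{2n}=\frac12$ and $g_{j-1}=g_j^2$ for $2\le j\le2n$. The coefficient of $\nu_h$ in \eqref{eq:copos} is $-1$, and the coefficients of all other $\nu_j$ are nonpositive. Hence $\nu_h\le g_1^2=2^{-2^{2n}}$.

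Next, for $j>h$, take $g=\nu_je_1+e_{j-1}$. After dropping nonpositive terms, \eqref{eq:copos} gives $\nu_j^2+\nu_{j-1}-2\nu_j^2\ge0$, that is, $\nu_j\le\sqrt{\nu_{j-1}}$. Since $m-h=n$, we conclude that $\PP(X_1)=q\nu_m\le q\,2^{-2^n}$.

(c) Let $\gamma=\frac12\,2^{-2^n}<\delta$. Perturb the instance by moving the lower corner $a_h=2e_h$ of $A_h$ to $(2-\gamma)e_h$. This changes no indicator value on $T_N$. Put $\beta_i=2^{-2^i-i-2}$, so that
\[
 \beta_0=\tfrac18,\qquad\beta_i^2/\beta_{i+1}=2^{-i-1},\qquad\beta_n\le\gamma\le4\gamma-\gamma^2.
\]
Let $\nu_j=0$ for $j\le h$ and $\nu_{m-i}=\beta_i$ for $0\le i<n$. Obtain $\PP$ from $\PP_\nu$ by moving the atom $a_h$ to $(2-\gamma)e_h$. Then $\PP$ satisfies the perturbed confidence constraints, and
\[
 S(\PP)/q=G(\nu)+(4\gamma-\gamma^2)e_he_h^\top.
\]
Since $m-n=h$, every $g\in\R^m$ satisfies
\[
 \frac{g^\top S(\PP)g}{q}\ge g_1^2+\sum_{i=0}^{n-1}\big(\beta_{i+1}g_{m-i-1}^2-2\beta_ig_1g_{m-i-1}\big)\ge g_1^2\Big(1-\sum_{i=0}^{n-1}\frac{\beta_i^2}{\beta_{i+1}}\Big)\ge0.
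\]
Thus $\PP$ is feasible for the perturbed instance, and $\PP(X_1)=q\beta_0=q/8$.

(d) Apply Lemma~\ref{lem:cert} to the measures $\PP$ and $\PP'=\PP_\nu$ from (c), which do not depend on $\delta$. It gives $-q/16\le-q/8+q\gamma\Lip(p_Y)$, and hence $\Lip(p_Y)\ge1/(16\gamma)=2^{2^n-3}$.
\end{proof}

By (b) and (c), the constraint $\sup_{\PP\in\Pcal}\PP(X_1)\le q/16$ holds with a doubly exponential factor to spare. Nevertheless, no safe sampling method can verify it on a grid $T_N$ with at most $2^{m2^n}$ points.

\section{Conclusion}

For boxes satisfying \eqref{eq:sc}, the centering assumption of \cite{DLR} is needed neither for safety nor for convergence once the safety term scales with the dual variables. It does, however, guarantee a grid width that is inversely polynomial in the data. Without it, the optimal worst-case exponent drops from $1$ to $2^{-(m+1)}$ for $m\ge2$. A feasible positive density restores the exponent, but the grid may still have to be doubly exponential in $m$.

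Our bounds on the grid width do not apply to methods that compute with the exact corners of the boxes. The bounds on $\Lip(p_Y)$ apply to any method that produces a certificate of the form \eqref{eq:cert}. The constants in Theorem~\ref{thm:rate}(a) and (b) are not explicit, and we have not optimized the ratio $n/m\approx1/3$ in Theorem~\ref{thm:strict}. It remains open whether that theorem also holds for nested confidence sets.

\end{document}
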